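# Logical Algorithms without Deletion

Claude

*Autonomous unpublished manuscript*

### A Linear–Quadratic Dichotomy for Rule Programs that Decide Finite-Template Constraint Satisfaction

**Abstract.** The meta-complexity theorems for Logical Algorithms and for Constraint Handling Rules bound the running time of a given program. This paper proves unconditional lower bounds for all programs that never delete an assertion. Such programs may use any priorities, arbitrary functions and guards on ground data, fresh logical variables, and built-in equality between these variables. The input is a bare set of $n$ atoms over names of unrestricted size, and the cost is the worst-case number of rule firings. We show that every such program for directed cycle detection or for 2-SAT has cost $\Omega(n^2)$. We then classify all constraint satisfaction problems with a finite template. Either the problem is decided by a canonical program of linear cost that performs only congruence closure, or every deletion-free program for it has cost $\Omega(n^2)$. The first case is characterized by polymorphism identities and is decidable. Without built-in equality, the same dichotomy holds with arc consistency in place of congruence closure. For templates of bounded width, the quadratic bounds are tight.

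## 1 Introduction

A meta-complexity theorem lets one read off the running time of an algorithm from its inference rules. McAllester (2002) proved such a theorem for pure bottom-up logic programs, in terms of their prefix firings. Ganzinger and McAllester (2001; 2002) added deletion and priorities, which gave the Logical Algorithms language (LA). De Koninck (2009) extended their result to CHR$^{\mathrm{rp}}$, the version of Constraint Handling Rules (Frühwirth 1998) with rule priorities. That language also offers logical variables and built-in equality.

Each extension made it easier to write fast programs. A meta-complexity theorem cannot tell whether an extension was necessary, because it analyzes one program at a time. The question matters most for deletion. A deletion-free program is a set of Horn clauses, and its result does not depend on the order of execution. Built-in equality preserves this property, and in general deletion destroys it.

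This paper determines what can be done in subquadratic cost without deletion, for all constraint satisfaction problems (CSPs) with a finite template. We count rule firings under the best possible schedule, in the worst case over all inputs of $n$ atoms. Names have unit cost, and the input comes without a successor relation or adjacency lists.

The answer is that one algorithm is complete. If any deletion-free program decides a finite-template CSP in $o(n^2)$ firings, then so does congruence closure on the Boolean combinations of the tuples of each constraint, and it uses $O(n)$ firings (Theorem 4). For programs without equality, arc consistency is complete in the same sense (Theorem 5). The lower bound also applies to cycle detection. Some optimal costs are as follows.

| Problem | No deletion, no equality | No deletion, with equality |
|---|---|---|
| Horn 3-SAT | $O(n)$ | $O(n)$ |
| 2-colorability | $\Theta(n^2)$ | $O(n)$ |
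| 2-SAT | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Directed cycle detection | $\Theta(n^2)$ | $\Theta(n^2)$ |

With deletion and priorities, four rules detect a directed cycle in linear time. Equality can therefore save a factor $n$, and deletion can save a factor $n$ even when equality is available.

The difficulty in the lower bound comes from equality. Merged variables carry information over any distance, and merging can shrink a quadratic set of assertions to a linear one. We run the program on one infinite, highly symmetric satisfiable input. There we show that a single inference which depends on two separate places can be repeated $n^2$ times, with distinct results, inside a part of size $O(n)$. If there is no such inference, we assemble a model of the program on any input without short cycles. The matching upper bound rests on a fixed point theorem for polymorphisms.

**Overview.** Section 2 defines the rule language and recalls the necessary notions from constraint satisfaction. Section 3 proves the lower bound for programs on hypergraphs, and Section 4 carries it over to CSPs. Section 5 presents the congruence closure program and shows when it is complete. The dichotomies and examples are in Section 6. Section 7 concludes and discusses related work.

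## 2 Rule Programs and Constraint Satisfaction

We first describe the programs to which our results apply (Section 2.1), and then the problems (Section 2.2).

### 2.1 Deletion-Free Programs

#### 2.1.1 Syntax

Fix an infinite first-order structure $\mathcal D$, whose elements we call *data*. It may contain the integers and the ground terms, with any functions and relations on them. A second sort consists of *objects*, which play the role of logical variables. Each argument position of a predicate has one of the two sorts.

A *program* is a finite set of rules
$$A_1,\dots,A_r\mid g\ \Rightarrow\ C .$$
The antecedents $A_i$ are user-defined atoms whose arguments are variables. The guard $g$ is a first-order formula over $\mathcal D$ and may be omitted. All free variables of $g$ and $C$ occur in the antecedents. The conclusion $C$ has one of these forms:

- the nullary atom $\mathit{false}$;
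- an equation $X=Y$ between object variables;
- an atom $p(t_1,\dots,t_k)$, where each $t_i$ is an object variable or a data term;
- an atom $p(t_1,\dots,t_k,\ast)$, which abbreviates $p(\bar t,f_p(\bar t))$ for an uninterpreted function symbol $f_p$ with object values.

The last form creates a fresh object. A program is *equation-free* if none of its conclusions is an equation.

#### 2.1.2 Operational Semantics and Cost

A state is a finite set of ground atoms and ground equations. An atom or equation *holds* in a state if it follows from the state by the laws of equality. A ground rule instance can *fire* if its antecedents hold, its guard is true and its conclusion does not hold. Firing adds the conclusion.

An *input* is a finite set of atoms over designated input predicates. Their arguments are data, called *names*. A *run* is a sequence of firings that starts from the input. It is *complete* if it reaches $\mathit{false}$ or a state in which nothing can fire. A program *rejects* an input if some run reaches $\mathit{false}$. In that case every complete run does.

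**Definition 1 (Cost).** The cost $\mathrm{cost}_P(n)$ is the least $\ell$ such that every input with at most $n$ atoms has a complete run with at most $\ell$ firings. It is $\infty$ if there is no such $\ell$.

Since the best run is taken, a lower bound on the cost holds for all priorities and all matching algorithms.

For a possibly infinite input $I$, let $M(I)$ be the least model. Its objects are the ground object terms modulo the derivable equations, and its atoms are the classes of the derivable atoms. If a finite input $I$ is not rejected, then every atom of $M(I)$ is represented in the last state of every complete run. Such a run therefore has at least
$$|M(I)|-|I| \tag{1}$$
firings, where $|\cdot|$ counts atoms.

#### 2.1.3 Relation to Logical Algorithms and CHR$^{\mathrm{rp}}$

An LA program without deletion is an equation-free program. Its terms and integers are data, its patterns and comparisons are guards, and a rule with several conclusions is split into several rules.

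A CHR$^{\mathrm{rp}}$ program of propagation rules is also covered, provided that its arguments are ground data or logical variables, its guards test ground data or entailed equality, and its tell constraints are failure and equations between variables. A constraint identifier becomes a data term that records the rule instance and body position that created the constraint. A fresh variable becomes a fresh object indexed by such a term.

In both cases, a derivation of length $\ell$ to a final state gives a complete run with $O(\ell)$ firings. Compound terms over objects, congruence closure and unification without occurs check can all be programmed with the rules above. Non-monotone tests, such as testing that two objects are not yet equal, are excluded.

### 2.2 Constraint Satisfaction

A *template* $\mathbf A$ is a finite nonempty set $A$ with finitely many relations of positive arity. An *instance* is a finite set of constraints $Q(x_1,\dots,x_k)$, where $Q$ is a relation of $\mathbf A$. It is *satisfiable* if some assignment of values in $A$ to its variables satisfies all constraints. We regard an instance as an input whose names are the CSP variables. A program *decides* $\mathrm{CSP}(\mathbf A)$ if it rejects exactly the unsatisfiable instances, however their variables are named.

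#### 2.2.1 Known Upper Bounds

An instance is *arc consistent* if there are nonempty sets $S_x\subseteq A$ such that, for each constraint $Q(x_1,\dots,x_k)$, the relation $Q\cap\prod_iS_{x_i}$ projects onto every $S_{x_i}$. The template has *width 1* if all arc consistent instances are satisfiable (Feder and Vardi 1998; Dalmau and Pearson 1999). Arc consistency is a Datalog program with unary derived predicates, so its cost is $O(n)$.

The template has *bounded width* if some plain Datalog program decides its CSP. Kozik (2016, Corollary 3.1) proved that singleton arc consistency decides every such CSP. This algorithm is a Datalog program with unary predicates and binary predicates of the form "if $x=a$ then $y\in S$". Its cost is therefore $O(n^2)$.

#### 2.2.2 Polymorphisms and Loop Conditions

Let $X$ be a finite nonempty set. A map $f:A^X\to A$ is an $X$-ary *polymorphism* if the following holds for every relation $Q$: whenever $(\beta_1(x),\dots,\beta_k(x))\in Q$ for all $x\in X$, also $(f(\beta_1),\dots,f(\beta_k))\in Q$. For $\pi:X\to X'$, the *minor* $f^\pi(\alpha)=f(\alpha\circ\pi)$ is an $X'$-ary polymorphism.

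**Definition 2 (Linked Relation).** Let $V$ be a nonempty set and $m\ge2$. A relation $R\subseteq V^m$ is *subdirect* if each coordinate projection $\pi_i:R\to V$ is onto. Write $R_{ij}$ for the projection of $R$ to coordinates $i$ and $j$. A subdirect relation is *linked* if there is a $\lambda\ge1$ such that $(R_{ij}\circ R_{ji})^\lambda=V^2$ for all $i\ne j$.

For finite $V$, this says that every $R_{ij}$ is a connected bipartite graph.

Following Gillibert et al. (2019), we say that $\mathbf A$ satisfies the *loop condition* of a finite relation $R$ if it has an $R$-ary polymorphism $f$ with
$$f^{\pi_1}=f^{\pi_2}=\dots=f^{\pi_m}. \tag{2}$$
A *linked loop condition* is the loop condition of a finite linked relation.

Suppose that $R$ is a subalgebra of a power of an algebra in which the identities (2) hold. Applying $f$ to the list of all tuples of $R$ then gives a constant tuple in $R$.

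## 3 A Quadratic Lower Bound

In this section we show that a program of subquadratic cost cannot make use of long cycles. We set up a symmetric input (Section 3.1), study the places on which derived values depend (Section 3.2), and then prove the bound (Sections 3.3 and 3.4).

Fix a subdirect relation $R\subseteq V^m$, where $V$ may be infinite. A *hypergraph* has a set of vertices and a set of edges, each an $m$-tuple of distinct vertices. A *coloring* maps the vertices to $V$ so that every edge goes to a tuple of $R$. Once its vertices have distinct names, a hypergraph is an input with one atom $E(\bar v)$ per edge. In this section, cost refers to these inputs only.

Throughout the section, $P$ is a program that rejects no colorable hypergraph. We assume that **$R$ is linked or $P$ is equation-free**.

A *cycle* of length $k\ge2$ is a cyclic alternating sequence of $k$ distinct vertices and $k$ distinct edges in which consecutive members are incident. The *girth* is the length of a shortest cycle, and a *forest* has no cycle. Unions and intersections of subhypergraphs are taken on vertices and on edges. A *cell* is a subhypergraph that is empty, a single vertex, or a single edge with its vertices.

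### 3.1 A Generic Input

We first make the data symmetric.

**Lemma 1 (Names).** There is a structure $\mathcal D'$ with the following properties.

1. It contains a copy of the set $\mathbb Q$. The action of $\mathrm{Aut}(\mathbb Q,<)$ on this copy extends to an action by automorphisms of $\mathcal D'$. Every datum is fixed by the pointwise stabilizer of some finite subset of $\mathbb Q$.
2. The program $P$ has the same cost over $\mathcal D'$ as over $\mathcal D$, and rejects no colorable hypergraph over $\mathcal D'$.
3. If the cost is finite and $P$ rejects a hypergraph under every naming in $\mathcal D$, then it does so under every naming in $\mathcal D'$.

*Proof.* By the Ehrenfeucht–Mostowski theorem (Hodges 1993, Section 11.2), some structure elementarily equivalent to $\mathcal D$ has property 1. It is the Skolem hull of an indiscernible sequence indexed by $\mathbb Q$.

Fix a number $\ell$ and a hypergraph whose names are variables $\bar x$. There are finitely many ways to choose at most $\ell$ rules in sequence and, for each antecedent, an earlier atom for it to match. For each choice, all data that occur are terms in $\bar x$. Whether the choice is a run, whether it is complete, and whether it reaches $\mathit{false}$ are Boolean combinations of guards and equations on such terms.

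Hence "for all distinct $\bar x$ there is a complete run with at most $\ell$ firings" is a first-order sentence. So are the statements that a run of at most $\ell$ firings reaching $\mathit{false}$ exists for all such $\bar x$, or for none. Properties 2 and 3 follow. ∎

From now on $\mathcal D=\mathcal D'$. The group $\mathrm{Aut}(\mathbb Q,<)$ also acts on ground object terms. Each datum or ground term $a$ has a *least* finite set $\mathrm{nm}(a)\subseteq\mathbb Q$ whose pointwise stabilizer fixes $a$ (Jech 1973, Section 4.5). An order automorphism that fixes $a$ permutes $\mathrm{nm}(a)$, and so fixes it pointwise.

We now consider finite colorable hypergraphs with a linear order on their vertices. Embeddings must preserve this order.

**Definition 3 (Strong Subhypergraph).** We write $F\le H$, and call $F$ *strong* in $H$, if $F$ is an induced subhypergraph of $H$ and every coloring of $F$ extends to $H$.

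This relation is transitive, and $\emptyset\le H$ always holds. Suppose $F\le H_1$ and $F\le H_2$. Their *amalgam* over $F$ is obtained by gluing $H_1$ and $H_2$ along $F$, with no further edges and with any order that extends both. Both $H_1$ and $H_2$ are strong in the amalgam.

A subhypergraph of a forest is *convex* if its intersection with each component is empty or connected. Cells are convex, and so are intersections of convex subhypergraphs. Since $R$ is subdirect, a coloring of a convex subhypergraph can be extended one edge at a time. Thus forests are colorable and their convex subhypergraphs are strong.

**Lemma 2 (Generic Hypergraph).** There is a chain $H_0\le H_1\le\cdots$ whose union $\mathcal G$ has vertex set $(\mathbb Q,<)$ and has the properties below. Here a finite $F$ is called *strong* if $F\le H_i$ for some $i$.

1. If $F$ is strong and $F\le H$, then $H$ has an embedding into $\mathcal G$ that fixes $F$ and has a strong image.
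2. Every isomorphism between strong subhypergraphs extends to an automorphism of $\mathcal G$.

*Proof.* Start from the empty hypergraph. There are countably many tasks $(F,H)$ with $F\le H_i$ for some $i$ and $F\le H$. Treat each at some later stage $j$, by amalgamating $H_j$ and $H$ over $F$. This gives property 1, and property 2 follows by back-and-forth. Adding an isolated vertex at any position is a strong extension. The order is therefore dense without endpoints, and can be identified with $\mathbb Q$. ∎

Let $G\le\mathrm{Aut}(\mathbb Q,<)$ be the automorphism group of $\mathcal G$, and let $M=M(\mathcal G)$. Every finite part of $\mathcal G$ is colorable, so $\mathit{false}$ does not hold in $M$. The group $G$ preserves the input and the rules, so it acts on $M$.

### 3.2 Supports

The *values* of $M$ are its data and its objects. A subhypergraph $U$ *supports* a value or atom $a$ if every $g\in G$ that fixes the vertices of $U$ fixes $a$. Two automorphisms that agree on a support of $a$ agree on $a$. If $U$ supports $a$, then $gU$ supports $ga$. An atom is supported by $U$ exactly when all its arguments are.

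Every vertex outside a strong $U$ is moved by an automorphism that fixes $U$. To see this, take a strong hypergraph that contains $U$ and the vertex, and amalgamate two copies of it over $U$. Hence, if $a$ is a datum or $P$ is equation-free, then for every strong $U$,
$$U\text{ supports }a\iff \mathrm{nm}(a)\subseteq U. \tag{3}$$
A merged object has many representing terms, and (3) is not available for it. The next two lemmas take its place.

**Lemma 3 (Sliding).** Let $U_1$, $U_2$, $U_1\cup U_2$ and $S=U_1\cap U_2$ be strong. If $U_1$ and $U_2$ both support $a$, then $S$ supports $a$.

*Proof.* Let $g\in G$ fix $S$, and choose a strong $W\supseteq U_1\cup gU_1$. For a vertex $v$ of $U_1\cup U_2$ and $t\in[0,1]$, put
$$p_t(v)=(1-t)v+t\,g(v).$$
Each $p_t$ fixes $S$. There is a $\delta>0$ such that $p_t(w)-p_t(v)\ge\delta$ for all $t$ and all $v<w$. Choose an integer $L\ge1$ with $|g(v)-v|/L<\delta$ for all $v$.

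Glue to $W$, along $S$, fresh copies $\alpha_j(U_1)$ for $0<j<L$ and fresh copies $\beta_j(U_2)$ for $0\le j<L$. Place the new vertices $\alpha_j(v)$ and $\beta_j(v)$ at position $p_{j/L}(v)$, and break ties arbitrarily. Call the result $W'$. Let $\alpha_0$ be the identity on $U_1$, and let $\alpha_L$ be the restriction of $g$ to $U_1$.

For $i\in\{j,j+1\}$, the map $\alpha_i\cup\beta_j$ preserves order by the choice of $L$. It is therefore an embedding of $U_1\cup U_2$. Its image is strong in $W'$. Indeed, a coloring of the image extends to $W$, because $S$, $U_1$ and $gU_1$ are strong in $W$. It then extends from $S$ to each remaining copy.

Also $W\le W'$, so we may embed $W'$ strongly in $\mathcal G$ over $W$. Each map $\alpha_i\cup\beta_j$ then extends to some $h_{i,j}\in G$. In the sequence
$$\mathrm{id},\ h_{0,0},\ h_{1,0},\ h_{1,1},\ \dots,\ h_{L,L-1},\ g$$
any two consecutive members agree on $U_1$ or on $U_2$. They all agree on $a$, so $ga=a$. ∎

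In particular, Lemma 3 applies to two convex parts of a strong forest whenever their union is convex.

**Lemma 4 (Least Cell).** Let $F$ be a strong forest. If some cell of $F$ supports a value $a$, then there is a least such cell.

*Proof.* It suffices to show that if cells $U$ and $U'$ support $a$, then so does the cell $U\cap U'$. For equation-free $P$ this follows from (3), so assume that $R$ is linked. If $U\cup U'$ is convex, apply Lemma 3.

Otherwise $U$ and $U'$ are nonempty and disjoint, and lie in one component. A shortest path from $U$ to $U'$ starts at a vertex $x$ of $U$, enters an edge $e$, and continues from a vertex $y\neq x$ of $e$. Let $T$ consist of $y$, the rest of the path, and $U'$. Lemma 3 for $U$ and $e\cup T$ shows that $\{x\}$ supports $a$. Lemma 3 for $U\cup e$ and $T$ shows that $\{y\}$ supports $a$.

Extend $e$ to a path of ordered copies $e=e_1,e_2,\dots,e_{2\lambda}$, with $\lambda$ as in Definition 2. Consecutive copies share one vertex, which is alternately their copy of $y$ and their copy of $x$, starting with $y$. This path is a forest, so it embeds strongly in $\mathcal G$ over $e$.

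The isomorphism from $e_i$ to $e_{i+1}$ extends to an automorphism that fixes the shared vertex. If that vertex supports $a$, then the automorphism fixes $a$ and maps supports of $a$ to supports of $a$. By induction, every copy of $x$ or $y$ supports $a$.

Let $x'$ be the copy of $x$ in $e_{2\lambda}$. No edge of the path contains both $x$ and $x'$. Since $R$ is linked, any two colors for $x$ and $x'$ extend to the path. Thus $\{x,x'\}$ is strong. Lemma 3 for $\{x\}$ and $\{x'\}$ shows that $\emptyset$ supports $a$. ∎

### 3.3 The Cost of a Non-Local Inference

**Lemma 5 (Cloning).** Let $F$ be a strong forest. Consider a rule instance with a true guard whose antecedents hold in $M$ and are each supported by a cell of $F$. Suppose that its conclusion is an atom $b$ that is supported by no cell of $F$. Then $\mathrm{cost}_P(n)=\Omega(n^2)$.

*Proof.* We split $F$ into two parts, clone each part $n$ times, and fire the rule on all pairs of clones.

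*Splitting.* Every variable occurs in an antecedent, so $F$ supports $b$. Let $U$ be a minimal convex part of $F$ that supports $b$. It is not a cell, so there are two cases.

- If $U$ meets two components of $F$, let $F_1$ be one of them and let $S=\emptyset$.
- Otherwise two edges of $U$ share a vertex $s$. Let $S=\{s\}$, and let $F_1$ be the branch of $F$ at $s$ that contains the first of these edges.

Let $F_2$ be the rest of $F$ together with $S$. Then $F$ is an amalgam of $F_1$ and $F_2$ over $S$. For $k=1,2$, the union $U\cup F_k$ is convex and $U\cap F_k\ne U$. By Lemma 3 and the minimality of $U$, neither $F_1$ nor $F_2$ supports $b$.

Every cell lies in $F_1$ or in $F_2$. Divide the antecedents into two groups so that $F_k$ supports group $k$. By Lemma 3, $S$ supports the value of each variable that the groups share.

*Choosing terms.* Let $\theta$ assign to each variable a datum or ground term that represents its value. Choose a strong $K\supseteq S$ that contains $\mathrm{nm}(\theta X)$ for every shared variable $X$. By Lemma 2, an automorphism that fixes $S$ moves $K$ to a position where $F\cup K$ is a strong amalgam over $S$. This automorphism fixes the shared values. Applying it to $K$ and to the terms of the shared variables, we may assume that $F\cup K$ is such an amalgam.

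Choose a finite part $H$ of $\mathcal G$, with at least one edge, from which all antecedents are derivable under $\theta$. All choices so far are independent of $n$.

*Cloning.* Glue to $F\cup K$, along $S$, copies $F_1^1,\dots,F_1^n$ of $F_1$ and copies $F_2^1,\dots,F_2^n$ of $F_2$. Place the copies of each vertex directly after that vertex in the order. Embed the result strongly in $\mathcal G$ over $F\cup K$. Any union of copies, with or without $K$, is strong. Hence there are $\gamma_{ij}\in G$ that fix $K$ and restrict to the copying maps $F_1\to F_1^i$ and $F_2\to F_2^j$. Put
$$H^{(n)}=\bigcup_{i=1}^n\gamma_{ii}H .$$
This is a part of $\mathcal G$ with at most $n|H|$ edges.

Define $\theta_{ij}X=\gamma_{ii}\theta X$ for variables of the first group, and $\theta_{ij}X=\gamma_{jj}\theta X$ for variables of the second. The two definitions agree on shared variables, since both automorphisms fix $K$. All antecedents are derivable from $H^{(n)}$ under $\theta_{ij}$.

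The automorphism $\gamma_{ij}$ agrees with $\gamma_{ii}$ on $F_1$ and with $\gamma_{jj}$ on $F_2$. Thus $\theta_{ij}X$ and $\gamma_{ij}\theta X$ have the same value in $M$ for every variable $X$. The guard is therefore true under $\theta_{ij}$. The conclusion under $\theta_{ij}$ is derivable from $H^{(n)}$ and denotes $\gamma_{ij}b$ in $M$.

*Counting.* Suppose that $\gamma_{ij}b=\gamma_{i'j'}b$ with $i\ne i'$. This atom is supported by $F_1^i\cup F_2^j$ and by $F_1^{i'}\cup F_2^{j'}$. By Lemma 3 it is supported by $F_2^j$. Then $F_2$ supports $b$, a contradiction. The case $j\ne j'$ is symmetric.

So the $n^2$ conclusions are distinct in $M$. Every equation derivable from $H^{(n)}$ holds in $M$, so they are also distinct in $M(H^{(n)})$. This input is not rejected, and (1) gives
$$\mathrm{cost}_P(n|H|)\ \ge\ n^2-n|H| .$$
The cost is nondecreasing, so it is $\Omega(n^2)$. ∎

### 3.4 Assembling a Model

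We can now prove the lower bound. We repeat the standing assumptions in its statement.

**Theorem 1.** Let $R$ be subdirect, and let $P$ be a program whose rules have at most $r$ antecedents. Assume that $R$ is linked or that $P$ is equation-free. Suppose that $P$ rejects no colorable hypergraph, and that it rejects some hypergraph $J$ of girth greater than $r$ under every naming. Then $\mathrm{cost}_P(n)=\Omega(n^2)$.

*Proof.* Suppose not. Then the cost is finite, and by Lemma 1 the program rejects $J$ when its vertices are named by elements of $\mathbb Q$. We construct a model $N$ of $P$ and $J$ in which $\mathit{false}$ does not hold. This is a contradiction.

A *chart* of a subforest $F$ of $J$ is an embedding $\iota:F\to\mathcal G$ with a strong image. The subforest need not be induced in $J$. By Lemma 2, every subforest has a chart, and any two of its charts differ by an element of $G$. A chart of $F$ restricts to a chart of each cell of $F$.

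*Values.* The data of $N$ are those of $\mathcal D$. A datum $a$ is *visible* in $F$ if $\mathrm{nm}(a)$ lies in a cell of $F$. For a chart $\iota$ of $F$, define $\iota a$ by extending $\iota$ to an order automorphism of $\mathbb Q$.

An object of $N$ is a pair $(U,\varphi)$, where $U$ is a cell of $J$ and $\varphi$ maps the charts of $U$ to objects of $M$. We require that $\varphi(g\iota)=g\varphi(\iota)$ for all $g\in G$, and that no proper subcell of $\iota U$ supports $\varphi(\iota)$. The first requirement implies that $\iota U$ supports $\varphi(\iota)$. The object is *visible* in $F$ if $U$ is a cell of $F$. For a chart $\iota$ of $F$ we then put $\iota(U,\varphi)=\varphi(\iota|_U)$. We also add one dummy object that is nowhere visible.

Every chart $\iota$ of $F$ has two properties.

- (a) It maps the values visible in $F$ bijectively onto the values of $M$ that are supported by a cell of $\iota F$.
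- (b) Such a value $a$ is visible in a cell $U$ of $F$ if and only if $\iota U$ supports $\iota a$.

For data, these follow from (3). For objects, they follow from Lemma 4. An object $o$ of $M$ with least cell $\iota U$ has exactly one preimage, namely $(U,\varphi)$ with $\varphi(g\iota|_U)=go$.

*Atoms.* Let $p(\bar a)$ hold in $N$ if there is a cell $U$ of $J$ in which all of $\bar a$ is visible and such that $p(\iota\bar a)$ holds in $M$ for a chart $\iota$ of $U$. The choice of chart does not matter. Let $f_p(\bar a)$ be some $c$ for which $p(\bar a,c)$ holds in $N$, and the dummy object if there is none. All edge atoms of $J$ hold in $N$, and $\mathit{false}$ does not.

*Rules.* Consider a rule instance with a true guard whose antecedents hold in $N$. Let $F$ be the union of the cells that witness these antecedents. It has at most $r$ edges, so it is a forest. Take a chart $\iota$ of $F$ and apply it to the values of all variables.

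The resulting antecedents hold in $M$, and each is supported by a cell of $\iota F$. The guard is still true, because $\iota$ extends to an automorphism of $\mathcal D$. Hence the resulting conclusion holds in $M$. In particular, it is not $\mathit{false}$.

If the conclusion is an equation, then the original equation holds in $N$ by the injectivity in (a).

If it is an atom, Lemma 5 shows that a cell $\iota U$ supports it. By (a) and (b), its arguments are images of values visible in $U$, and the atom with those values holds in $N$. For variables and data terms, these are the values of the original instance. For a last argument $\ast$, we have found a suitable $c$, so the conclusion holds by the choice of $f_p$. Thus $N$ satisfies every rule. ∎

## 4 Translating Hypergraphs into Constraint Instances

To apply Theorem 1 to a CSP, we need a translation that a rule program can carry out in linear cost. We describe its general form first, and then give two instances of it.

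### 4.1 The Translation Schema

A *local translation* $\tau$ is a finite set of rules $E(X_1,\dots,X_m)\Rightarrow Q(t_1,\dots,t_k)$, where $Q$ is a relation of $\mathbf A$ and the $t_i$ are data terms over an expansion of $\mathcal D$. It maps a hypergraph $H$ to an instance $\tau(H)$.

Since $\mathcal D$ is infinite, we can expand it by constants and injective functions with disjoint ranges. A local translation can therefore create a fixed number of CSP variables globally, for each vertex, and for each edge.

The *chromatic number* of a hypergraph is the least number of classes into which its vertices can be divided so that no edge lies inside a class.

**Lemma 6.** Let $R$ be subdirect and let $\tau$ be a local translation. Suppose that $\tau(H)$ is satisfiable whenever $H$ has a coloring in $R$. Suppose also that the hypergraphs $H$ with satisfiable $\tau(H)$ have bounded chromatic number. Let $P$ decide $\mathrm{CSP}(\mathbf A)$. If $R$ is linked or $P$ is equation-free, then $\mathrm{cost}_P(n)=\Omega(n^2)$.

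*Proof.* Add the rules of $\tau$ to $P$, with $E$ as a new input predicate. The resulting program rejects $H$ exactly when $\tau(H)$ is unsatisfiable. Its cost is at most $cn+\mathrm{cost}_P(cn)$ for a constant $c$.

For every $m\ge2$ there are finite $m$-uniform hypergraphs whose girth and chromatic number are both arbitrarily large (Erdős and Hajnal 1966). Hence Theorem 1 applies to the combined program. The bound for $P$ follows. ∎

### 4.2 Two Translations

**Theorem 2.** Let $P$ decide $\mathrm{CSP}(\mathbf A)$. Then $\mathrm{cost}_P(n)=\Omega(n^2)$ in each of the following cases.

1. The template $\mathbf A$ fails some linked loop condition.
2. The template $\mathbf A$ does not have width 1, and $P$ is equation-free.

*Proof.* For case 1, let $R\subseteq V^m$ be a finite linked relation whose loop condition fails. We use a variable $[v,\alpha]$ for each vertex $v$ and each $\alpha\in A^V$. If $\alpha$ is constant, this variable is the same for all $v$. We also use a variable $[e,\beta]$ for each edge $e=(v_1,\dots,v_m)$ and each $\beta\in A^R$. If $\beta=\alpha\circ\pi_i$, then $[e,\beta]$ is another name for $[v_i,\alpha]$. Otherwise it is a fresh variable.

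These conventions are consistent. Each $\pi_i$ is onto, so $\beta$ and $i$ determine $\alpha$. Since $R$ is linked, $\alpha\circ\pi_i=\alpha'\circ\pi_j$ with $i\ne j$ holds only if $\alpha$ and $\alpha'$ are the same constant map.

For each edge $e$, impose the constraints which say that the values of the variables $[e,\beta]$ form an $R$-ary polymorphism. This is a local translation. A coloring $\chi$ of $H$ gives the solution
$$[v,\alpha]\mapsto\alpha(\chi v),\qquad [e,\beta]\mapsto\beta(\chi e).$$

Conversely, take any solution, and give unconstrained variables arbitrary values. Classify each vertex $v$ by the values of its variables $[v,\alpha]$. The number of classes is bounded. If an edge lay inside a class, its polymorphism would satisfy (2), which is impossible. Lemma 6 applies.

For case 2, fix an unsatisfiable instance $I$ that is arc consistent with sets $S_x$. Write its constraints as $c=Q_c(x_{c,1},\dots,x_{c,k_c})$. Let the $m$ coordinates be the pairs $(c,i)$. We have $m\ge2$, since otherwise $I$ would be satisfiable.

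Put $V=\prod_xS_x$. Let $R$ consist of the tuples $(w_{c,i})$ such that, for every $c$,
$$(w_{c,1}(x_{c,1}),\dots,w_{c,k_c}(x_{c,k_c}))\in Q_c .$$
Arc consistency makes $R$ subdirect.

Use a variable $[v,x]$ for each vertex $v$ and each variable $x$ of $I$. For each edge $(v_{c,i})$ and each $c$, impose $Q_c([v_{c,1},x_{c,1}],\dots,[v_{c,k_c},x_{c,k_c}])$. A coloring $\chi$ gives the solution $[v,x]\mapsto(\chi v)(x)$.

Conversely, a solution attaches to each vertex an assignment for $I$. If all vertices of an edge had the same assignment, that assignment would satisfy $I$. So the chromatic number is bounded, and Lemma 6 applies again. ∎

## 5 Translating Constraint Instances into Congruence Closure

We now prove the converse of the first part of Theorem 2. We define a program of linear cost (Section 5.1) and give a finite criterion for its completeness (Section 5.2). We then derive this criterion from the linked loop conditions (Section 5.3).

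### 5.1 The Translation Schema

For a constraint $Q(\bar x)$ and a subset $T\subseteq Q$, the program $\mathrm{CC}(\mathbf A)$ creates an object that stands for the truth value of "$\bar x\in T$". It has the following rules for every relation $Q$, all $T,T'\subseteq Q$, every position $i$ and every $a\in A$. The predicates $\mathit{in}_T$ are distinct for distinct $Q$.

$$
\begin{array}{lrcl}
\mathrm{c1}:& Q(\bar X)&\Rightarrow&\mathit{in}_T(\bar X,\ast)\\
\mathrm{c2}:& \mathit{in}_T(\bar X,L),\ \mathit{in}_{T'}(\bar X,L'),\ \mathit{in}_{Q\setminus(T\cap T')}(\bar X,K)&\Rightarrow&\mathit{nand}(L,L',K)\\
\mathrm{c3}:& \mathit{in}_{\{t\in Q\,:\,t_i=a\}}(\bar X,L)&\Rightarrow&\mathit{val}_a(X_i,L)\\
\mathrm{c4}:& \mathit{val}_a(X,L),\ \mathit{val}_a(X,L')&\Rightarrow&L=L'\\
\mathrm{c5}:& \mathit{nand}(L,L',K),\ \mathit{nand}(L,L',K')&\Rightarrow&K=K'\\
\mathrm{c6}:& \mathit{in}_\emptyset(\bar X,L),\ \mathit{in}_Q(\bar X,L)&\Rightarrow&\mathit{false}
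\end{array}
$$

**Lemma 7.** Every run of $\mathrm{CC}(\mathbf A)$ on $n$ constraints has $O(n)$ firings, and no satisfiable instance is rejected.

*Proof.* Rules c1, c2 and c3 fire a bounded number of times per constraint. Each firing of c4 or c5 merges two of the $O(n)$ created objects. Given a solution, interpreting each object by the truth value it stands for yields a model without $\mathit{false}$. ∎

Rules c1–c3 write down $O(n)$ ground equations for the functions $\mathit{nand}$ and $\mathit{val}_a$, and rules c4 and c5 compute their congruence closure. With hashing, the outcome can therefore be computed in expected time $O(n\log n)$ (Downey et al. 1980).

### 5.2 Correspondence

**Definition 4 (Ranking).** A *ranking* $\omega$ of a finite nonempty set $X$ chooses, for each partition of $X$, a linear order on its blocks. The choices for different partitions are unrelated. A surjection $\pi:X\to X'$ induces a ranking $\pi\omega$ of $X'$, which orders the blocks of a partition as $\omega$ orders their preimages.

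**Definition 5 (Ranked Power Structure).** The elements of the structure $\mathbf O(\mathbf A)$ are the pairs $(S,\omega)$, where $\emptyset\ne S\subseteq A$ and $\omega$ is a ranking of $S$. For a $k$-ary relation $Q$ of $\mathbf A$, the corresponding relation of $\mathbf O(\mathbf A)$ consists of the tuples
$$\big((\pi_1T,\pi_1\omega),\dots,(\pi_kT,\pi_k\omega)\big),$$
where $\emptyset\ne T\subseteq Q$ and $\omega$ is a ranking of $T$.

This structure is finite and can be computed from $\mathbf A$.

**Lemma 8.** Every instance that $\mathrm{CC}(\mathbf A)$ does not reject has a solution in $\mathbf O(\mathbf A)$. Hence $\mathrm{CC}(\mathbf A)$ decides $\mathrm{CSP}(\mathbf A)$ if there is a homomorphism $\mathbf O(\mathbf A)\to\mathbf A$.

*Proof.* Consider the last state of a complete run. For a constraint $c=Q(\bar x)$ and $T\subseteq Q$, let $[c,T]$ be the class of the object created by c1.

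By c2 and c5, the kernel of the map $T\mapsto[c,T]$ is a congruence of the Boolean algebra $2^Q$. So there is a set $T_c\subseteq Q$ such that
$$[c,T]=[c,T']\iff T\cap T_c=T'\cap T_c .$$
By c6, the set $T_c$ is nonempty.

Let $x$ occur in position $i$ of $c$. For $S\subseteq A$, put $[x,S]=[c,\pi_i^{-1}S]$. This does not depend on the occurrence. For singletons, that follows from c3 and c4. It extends to all $S$ by c2 and c5, since the singletons generate $2^A$ under nand. Consequently the set
$$S_x=\pi_iT_c=\{a\in A:[x,\{a\}]\ne[x,\emptyset]\}$$
does not depend on the occurrence either.

Fix a linear order on all classes. Distinct subsets of $T_c$ have distinct classes, so this order gives a ranking $\omega_c$ of $T_c$. The ranking $\pi_i\omega_c$ orders blocks $S\subseteq S_x$ by their classes $[x,S]$. It therefore depends only on $x$, and we call it $\omega_x$. The assignment $x\mapsto(S_x,\omega_x)$ is a solution in $\mathbf O(\mathbf A)$.

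The second claim follows by composing with the homomorphism and using Lemma 7. ∎

### 5.3 From Loop Conditions to a Homomorphism

We want to choose a polymorphism for every ranked set of bounded size, in a way that respects surjections. We obtain this choice from an invariant set of a group action.

All Boolean algebras below have $0\ne1$. We call the minimal nonzero elements of a finite Boolean algebra its *blocks*. A *ranked algebra* is a finite Boolean algebra together with a linear order on the blocks of each subalgebra. These are exactly the power sets of ranked sets. An automorphism of a ranked algebra preserves the order of its blocks, so it is the identity.

Let $B$ and $C$ have a common subalgebra $Z$. The blocks of the algebra $B\otimes_ZC$ are the pairs of a block of $B$ and a block of $C$ that lie below the same block of $Z$. This algebra contains $B$ and $C$, and they intersect in $Z$. Rankings of $B$ and $C$ that agree on $Z$ extend to it, because the remaining subalgebras can be ordered freely.

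The ranked algebras thus form an amalgamation class. By Fraïssé's theorem (Hodges 1993, Section 7.1), they have a limit $\mathcal B$ with two properties:

- every ranked extension of a finite subalgebra of $\mathcal B$ embeds in $\mathcal B$ over that subalgebra;
- every isomorphism between finite ranked subalgebras extends to a member of $\Gamma=\mathrm{Aut}(\mathcal B)$.

We write $B\vee C$ for the subalgebra generated by $B$ and $C$. A finite subalgebra *supports* an element of a $\Gamma$-set if its pointwise stabilizer fixes that element.

**Lemma 9 (Intersection).** If finite subalgebras $B$ and $C$ of $\mathcal B$ both support $\varphi$, then so does $Z=B\cap C$.

*Proof.* We first reduce to the case $B\vee C=B\otimes_ZC$. Consider the bipartite graph that joins a block of $B$ to a block of $C$ if their meet is nonzero. Its components correspond to the blocks of $Z$.

Starting from $(B_0,C_0)=(B,C)$, we build copies $(B_j,C_j)$ of this pair over $Z$, each member of which supports $\varphi$. Let $W$ be the algebra generated so far. Embed $W\otimes_{C_j}(B_j\vee C_j)$ in $\mathcal B$ over $W$, and let $B_{j+1}$ be the new copy of $B_j$. It is the image of $B_j$ under an automorphism that fixes $C_j$, so it supports $\varphi$. A block of $B_0$ meets a block of $B_{j+1}$ exactly when some block of $C_j$ meets both. Obtain $C_{j+1}$ in the same way, by copying $C_j$ over $B_{j+1}$.

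By induction, a block $b$ of $B_0$ meets the copy in $B_j$ of a block $b'$ exactly when the graph has a walk of length $2j$ from $b$ to $b'$. For large $j$ this gives $B_0\vee B_j=B_0\otimes_ZB_j$. We replace $C$ by $B_j$.

Now let $g\in\Gamma$ fix $Z$, and suppose first that $B\cap gB=Z$. Take a fresh copy $C'$ of $C$ over $Z$, and form $(B\vee gB)\otimes_ZC'$. Its subalgebras $B\vee gB$, $B\otimes_ZC'$ and $gB\otimes_ZC'$ intersect pairwise in $B$, $gB$ and $C'$. Rank the first as in $\mathcal B$, and the other two as copies of $B\vee C$. These rankings agree on the intersections. Extend them, and embed the result in $\mathcal B$ over $B\vee gB$.

There are now $h_1,h_2\in\Gamma$ that both restrict to the copying map $C\to C'$, such that $h_1$ fixes $B$ and $h_2$ agrees with $g$ on $B$. Hence
$$\varphi=h_1\varphi=h_2\varphi=g\varphi .$$

For arbitrary $g$ fixing $Z$, amalgamation gives an $h$ that fixes $Z$ and satisfies $hB\cap(B\vee gB)=Z$. The case just treated applies to $h$ and to $g^{-1}h$. Both fix $\varphi$, so $g$ does too. ∎

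**Theorem 3.** If $\mathbf A$ satisfies all linked loop conditions, then there is a homomorphism $\mathbf O(\mathbf A)\to\mathbf A$.

*Proof.* *Idempotence.* Let $\mathbf A'$ be a core of $\mathbf A$. This is a substructure with a homomorphism $h:\mathbf A\to\mathbf A'$, such that all endomorphisms of $\mathbf A'$ are automorphisms. If $f$ satisfies (2), then so does the restriction $f'$ of $h\circ f$ to $A'$. So does $e^{-1}\circ f'$, where $e(a)=f'(a,\dots,a)$, and this polymorphism is idempotent.

Let $\mathbb A$ be the algebra on $A'$ whose operations are all idempotent polymorphisms of $\mathbf A'$. It satisfies all linked loop conditions. The set $F(X)$ of its $X$-ary operations is a subalgebra of a finite power of $\mathbb A$, and each map $f\mapsto f^\pi$ is a homomorphism.

*An invariant subalgebra.* For a finite subalgebra $B$ of $\mathcal B$, write $F(B)$ for $F$ applied to the set of blocks of $B$. An inclusion $B\subseteq B'$ gives a surjection from the blocks of $B'$ to those of $B$, and hence a minor map $F(B')\to F(B)$.

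Let $\hat F$ be the set of families $y=(y_B)$, with $y_B\in F(B)$, that respect these maps. As an inverse limit of finite nonempty algebras, it is a nonempty compact algebra. The group $\Gamma$ acts on it by continuous automorphisms.

For a nonempty, closed, $\Gamma$-invariant subalgebra $Y$ of $\hat F$, let $Y_B\le F(B)$ be its projection. The size $|Y_B|$ depends only on the isomorphism type of the ranked algebra $B$. Let $k_0$ bound $|A|$ and the sizes of all relations of $\mathbf A$. Choose $Y$ to minimize the sum of $|Y_B|$ over the finitely many types with at most $k_0$ blocks. We claim that all these sizes are 1.

*Proof of the claim.* Suppose that $|Y_B|>1$ for such a $B$. Compose the projection $Y\to Y_B$ with a homomorphism onto a simple algebra $\mathbb S$ with at least two elements. This gives a continuous surjective homomorphism $\varphi:Y\to\mathbb S$.

The group $\Gamma$ acts on such maps by $(g\varphi)(y)=\varphi(g^{-1}y)$, and $B$ supports $\varphi$. By Lemma 9, the map $\varphi$ has a least support $B_*$. The least support of $g\varphi$ is then $gB_*$.

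Let $\psi=g\varphi$ and $\psi'=g'\varphi$ be distinct, and put
$$\rho=\{(\psi y,\psi'y):y\in Y\}.$$
This is a subdirect subalgebra of $\mathbb S^2$, so the transitive closure of $\rho\circ\rho^{-1}$ is a congruence of $\mathbb S$. If this congruence is full, then $\rho$ is linked. Otherwise it is the identity. Then $\rho^{-1}$ is a surjective function on a finite set, so $\rho$ is the graph of a bijection.

In the second case, $\psi$ and $\psi'$ have the same stabilizer, and so $gB_*=g'B_*$. Thus $g^{-1}g'$ restricts to an automorphism of the ranked algebra $B_*$, which is the identity. This gives $\psi=\psi'$, a contradiction. Hence $\rho$ is linked.

It follows that for distinct $\psi_1,\dots,\psi_m$ in the orbit of $\varphi$, with $m\ge2$, the relation $\{(\psi_1y,\dots,\psi_my):y\in Y\}$ is a linked subalgebra of $\mathbb S^m$. Its loop condition holds in $\mathbb A$. It also holds in $\mathbb S$, which is a quotient of a subalgebra of a power of $\mathbb A$. So the relation contains a constant tuple.

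By compactness, there is a point of $Y$ on which all maps in the orbit take the same value $s$. Put
$$Y'=\{y\in Y:(g\varphi)(y)=s\text{ for all }g\in\Gamma\}.$$
This set is nonempty, closed and invariant. It is a subalgebra, because the operations are idempotent. Since $\varphi$ is constant on $Y'$, we have $Y'_B\subsetneq Y_B$. This contradicts the choice of $Y$ and proves the claim.

*The homomorphism.* Let $(X,\omega)$ be a ranked set with $|X|\le k_0$. Embed its power set in $\mathcal B$, with image $B$. The unique element of $Y_B$ defines an operation $u(X,\omega)\in F(X)$. Since $Y$ is invariant, this operation does not depend on the embedding. By the definition of $\hat F$, every surjection $\pi:X\to X'$ satisfies
$$u(X',\pi\omega)=u(X,\omega)^\pi .$$

Send the element $(S,\omega)$ of $\mathbf O(\mathbf A)$ to $u(S,\omega)(h|_S)$. The tuple given by a ranked subset $(T,\omega)$ of $Q$ is sent to
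$$\big(u(T,\omega)(h\circ\pi_1),\ \dots,\ u(T,\omega)(h\circ\pi_k)\big).$$
This tuple lies in $Q$, because $h$ is a homomorphism and $u(T,\omega)$ is a polymorphism of $\mathbf A'$. ∎

## 6 A Dichotomy for Deletion-Free Programs

The results of the previous sections combine as follows.

**Theorem 4.** For a finite template $\mathbf A$ and any infinite data structure $\mathcal D$, the following are equivalent.

1. Some deletion-free program decides $\mathrm{CSP}(\mathbf A)$ with a cost that is not $\Omega(n^2)$.
2. The template $\mathbf A$ satisfies all linked loop conditions.
3. There is a homomorphism $\mathbf O(\mathbf A)\to\mathbf A$.
4. The program $\mathrm{CC}(\mathbf A)$, all of whose runs have $O(n)$ firings, decides $\mathrm{CSP}(\mathbf A)$.

It is decidable whether these conditions hold. If they fail and $\mathbf A$ has bounded width, then the optimal cost is $\Theta(n^2)$.

*Proof.* Condition 1 implies 2 by Theorem 2, and 2 implies 3 by Theorem 3. Condition 3 implies 4 by Lemmas 7 and 8, and 4 clearly implies 1. Condition 3 is a finite test. The quadratic upper bound is that of Section 2.2.1. ∎

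**Theorem 5.** Let $\mathbf A$ be a finite template. If it has width 1, then an equation-free program of cost $O(n)$ decides $\mathrm{CSP}(\mathbf A)$. Otherwise every equation-free, deletion-free program that decides it has cost $\Omega(n^2)$. This bound is attained if $\mathbf A$ has bounded width.

*Proof.* Combine the second part of Theorem 2 with Section 2.2.1. ∎

### 6.1 Examples

**Example 1 (Directed Cycles).** Let $R$ be the relation $<$ on $\mathbb Q$. It is linked with $\lambda=1$, and a directed graph is colorable exactly when it is acyclic. A long directed cycle has large girth. By Theorem 1, every deletion-free program that rejects exactly the cyclic graphs has cost $\Omega(n^2)$. Computing the transitive closure has cost $O(n^2)$, and is therefore optimal.

**Example 2 (2-SAT).** Consider the relation
$$R=\{(a,b,c,d)\in\{0,1\}^4:(a\vee b)\wedge(\neg c\vee\neg d)\}.$$
It is linked and has no constant tuple. It is preserved by all polymorphisms of the 2-SAT template, so its loop condition fails. The template has bounded width. The optimal cost is thus $\Theta(n^2)$, with or without equality.

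**Example 3 (2-Colorability).** Suppose that each relation of $\mathbf A$ is a conjunction of unary constraints and graphs of permutations. Send $(S,\omega)$ to the element that $\omega$ ranks first in the partition of $S$ into singletons. Two coordinates tied by a permutation induce the same partition of any $T\subseteq Q$, so they select the same block. The map is therefore a homomorphism $\mathbf O(\mathbf A)\to\mathbf A$, and the cost with equality is $O(n)$.

This covers 2-colorability. A triangle is arc consistent but not 2-colorable, so without equality the optimal cost is $\Theta(n^2)$.

**Example 4 (Boolean Templates).** By the classification of Post (1941), a template on $\{0,1\}$ falls into at least one of four cases.

- It has a constant, $\wedge$ or $\vee$ as a polymorphism. Then it has width 1.
- It has both majority and minority as polymorphisms. Then its relations are conjunctions of unary constraints, $=$ and $\ne$, and Example 3 applies.
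- All its polymorphisms preserve the relation of Example 2.
- All its polymorphisms preserve the relation $a\oplus b\oplus c\oplus d=1$, which is also linked and has no constant tuple.

The cost is $O(n)$ in the first two cases and $\Omega(n^2)$ in the last two.

### 6.2 Comparison with Programs that Delete

In LA and CHR$^{\mathrm{rp}}$, every rule instance that fires is a strong prefix firing. For the fragments described in Section 2.1.3, our bounds are therefore also lower bounds on the parameter $P_s+P_d$ in the meta-complexity theorems of Ganzinger and McAllester (2002) and De Koninck (2009).

Deletion removes this obstacle. The following CHR$^{\mathrm{rp}}$ program rejects exactly the cyclic graphs, by repeatedly removing edges that leave a node of in-degree zero.

```
1 :: deg(X,N), deg(X,M) <=> deg(X,N+M).
2 :: e(X,Y)             ==> deg(X,0), deg(Y,1).
3 :: deg(X,0) \ e(X,Y)  <=> deg(Y,-1).
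4 :: e(X,Y)             ==> false.
```

The second and third rules fire at most once per edge, so $O(n)$ `deg` constraints are created in total. No node ever has more than three of them at once, so the first rule has $O(n)$ strong prefix firings. At priority 3, each node has one `deg` constraint, which holds its remaining in-degree. Once this degree is zero, the constraint is never replaced. Hence the third rule also has $O(n)$ strong prefix firings.

By De Koninck's theorem, the program runs in time $O(n)$. By Example 1, no choice of auxiliary predicates, arithmetic, priorities and variable equalities achieves subquadratic cost without deletion.

## 7 Conclusions

We have proved a lower-bound counterpart to the meta-complexity theorems, for the deletion-free part of their languages. On finite-template CSPs there is no optimal cost strictly between linear and quadratic. Arc consistency accounts for everything that equation-free programs achieve below the quadratic bound, and congruence closure accounts for everything that is achieved with equality. The examples show that both built-in equality and deletion change the achievable complexity by a linear factor.

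### 7.1 Related Work

The theorems of McAllester (2002), Ganzinger and McAllester (2001; 2002) and De Koninck (2009) give upper bounds for individual programs. Gottlob et al. (2002) identify a guarded fragment of Datalog that can be evaluated in linear time. Sneyers et al. (2009) show that CHR with deletion can simulate random access machines efficiently. Datalog with function symbols and equality is also the core of egglog (Zhang et al. 2023). Its lattice-valued updates overwrite facts, and are not covered by our bounds.

Earlier lower bounds are of a different kind. Afrati et al. (1995) show that some monotone polynomial-time queries cannot be expressed in Datalog at all. Heintze and McAllester (1997) give conditional evidence for a cubic bottleneck in flow analysis. Berkholz (2013) proves unconditional time bounds for the $k$-consistency test with large $k$. Zhao et al. (2024) prove unconditional bounds on the size of all equivalent groundings, for a family of programs over the tropical semiring. We are not aware of an earlier tight quadratic bound for all Boolean rule programs with equality, or of an earlier characterization of the CSPs decided by congruence closure.

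Several of our tools come from other areas. Support arguments are central to lower bounds for choiceless computation and symmetric circuits (Blass et al. 1999; Anderson and Dawar 2017). Amalgamation over strong substructures goes back to Hrushovski (1993). The use of large girth in the study of width 1 is due to Feder and Vardi (1998), and $\mathbf O(\mathbf A)$ refines their power structure.

The first translation in Section 4.2 is the standard encoding of minor identities (Barto et al. 2021). The alternative between linked relations and bijections on simple algebras is standard in the theory of bounded width (Kozik 2016). Loop conditions of arbitrary width were introduced by Gillibert et al. (2019). The Boolean algebras that $\mathrm{CC}(\mathbf A)$ glues together resemble the partial Boolean algebras of Kochen and Specker (1967), and congruence closure on Boolean gates is used in SAT solvers (Biere et al. 2024).

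### 7.2 Future Work

Lemma 1 gives no bound on the size of the names in the hard inputs. If a program inspects integer names only through $=$ and $<$, the names $1,\dots,O(n)$ suffice. For programs that compute with names, we do not know whether the bounds hold when names are promised to be polynomial in $n$. Our proof also does not cover inputs that come with adjacency lists, or engines that skip the creation of an object when some other witness is already present.

Another question concerns higher exponents. Cloning three parts of a forest suggests cubic bounds on prefix firings, for instance for Dyck reachability. This would need a version of Theorem 1 in which atoms may depend on two cells.
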